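# Reproducing the Transversal LMS Filter to Prescribed Accuracy at Any Speed-Up with Polylogarithmic Arithmetic per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**—Pipelining and block processing raise the sample rate of the least-mean-square (LMS) filter, but they change its trajectory and narrow its step-size range. It is shown here that this loss can be avoided asymptotically, at an arithmetic cost that does not grow with the filter length. Consider an $N$-tap transversal LMS filter run on $T\ge N$ samples of arbitrary real signals, with $\mu\|\mathbf x_n\|^2\le 2-\delta$ at every sample. For every speed-up $S\le T$, a randomized algorithm reproduces the LMS error sequence to within $\varepsilon$ times the norm of the desired signal, with probability at least $1-\varepsilon$. In exact arithmetic, it uses $\delta^{-1}\operatorname{polylog}(T/(\delta\varepsilon))$ operations per sample, averaged over the run. Its output latency is $(N+S)^2/\delta$ samples, up to a polylogarithmic factor. No independence, stationarity, or excitation assumption is made. The hidden factors are large, so the result is a complexity bound and not a practical design.

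**Index Terms**—Block processing, convergence, iteration bound, least-mean-square (LMS), parallel algorithms, pipelining.

## I. Introduction

Equalizers and echo cancellers often need long adaptive filters that run faster than a single multiplier. The LMS algorithm presents two obstacles to this. An $N$-tap filter spends order $N$ operations on each sample, and each update must wait for the previous one.

The delayed LMS (DLMS) [2] and block LMS (BLMS) [3] algorithms address the second obstacle by changing the update rule. Khan and Gustafsson [1] combined them into the delayed block LMS (DBLMS) algorithm, in which $D$ delays and block size $L$ give a speed-up $S=(D+1)L$. For white Gaussian input of power $\sigma^2$, they estimated the step-size bound as $2/((N+2S)\sigma^2)$ and compared the convergence losses of different pairs $(D,L)$. Tap-dependent delays reduce such losses but do not remove them [4].

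Other methods keep the LMS trajectory. The fast exact LMS algorithm [5] and the corrected pipeline of [6] rearrange the computation, but retain a sample-by-sample recursion. Look-ahead [8] and explicit inversion of the triangular block recursion [7] remove that recursion, at a cost that grows with the block size. For general regressors, Jambulapati, Sidford, and Tian [9] evaluate $B\le N$ rank-one updates in polylogarithmic depth with $O(NB^{\omega-1})$ operations, where $\omega$ is the matrix multiplication exponent. Maleki *et al.* [10] approximate block transition matrices by random projection. Parallel Newton methods have polylogarithmic depth when the dynamics forget perturbations exponentially [11], which LMS need not do. To our knowledge, no earlier method attains unbounded speed-up at polylogarithmic cost per sample for arbitrary inputs.

This paper gives such a method, the cascaded multirate LMS (CMLMS) algorithm. Like DBLMS, it uses both delays and blocks. It places them inside a solver for the LMS errors, so they do not alter the sequence being computed. The contributions are as follows.

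- A compression property of the tapped delay line, (8). Up to logarithmic factors, the coupling among $N$ consecutive errors agrees, within norm $\Lambda$, with that of subband LMS filters of total length $N/\Lambda$.
- A pipelined cascade, (14), that converges exponentially in the number of stages, (21), for every input satisfying (2).
- Bounds on its arithmetic and latency, which give Theorem 1.

Several classical ideas are used. These are the LMS energy inequality [12], Whitney and Calderón–Zygmund decompositions [13], subband adaptation [14], windowed Fourier frames [15], and multipole expansions [16]. The cascade draws on randomized coordinate relaxation [17], waveform relaxation [18], multirate integration [19], and Bode's fractional-slope loop shaping [20].

Section II reviews the algorithms and states the theorem. Section III constructs CMLMS, and Section IV proves its convergence. Section V counts its cost and compares it with DBLMS. Section VI concludes.

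## II. LMS and Related Algorithms

### A. The LMS Algorithm

Let $\mathbf x_n=[x_n,\dots,x_{n-N+1}]^T$ be the real input vector and $d_n$ the desired signal, including any noise. With step size $\mu>0$, the recursion for $0\le n<T$ is

$$e_n=d_n-\mathbf w_n^T\mathbf x_n,\qquad \mathbf w_{n+1}=\mathbf w_n+\mu e_n\mathbf x_n,\qquad \mathbf w_0=\mathbf 0. \tag{1}$$

A nonzero initial vector can be absorbed into $d_n$ by one fixed filtering operation. Our only assumption on the signals is that, for some $0<\delta\le1$,

$$\mu\|\mathbf x_n\|^2\le 2-\delta,\qquad 0\le n<T. \tag{2}$$

For $\delta=0$, this is the condition that no single update expands distances.

Put $a_n=\sqrt\mu\,x_n$ for $-N<n<T$ and $a_n=0$ elsewhere. Let $\mathbf a_n=[a_n,\dots,a_{n-N+1}]^T$. Then $\|\mathbf a_n\|^2\le2-\delta$ for all $n$, and $\mathbf a_n=\mathbf 0$ outside $\mathbb T=\{-N+1,\dots,T+N-2\}$. Extend $d_n$ by zero and run the recursion on $\mathbb T$. This leaves (1) unchanged and gives

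$$\mathbf A\mathbf e=\mathbf d,\qquad \mathbf A=\mathbf I+\mathbf C,\qquad \mathbf C(n,n')=1_{n'<n}\,\mathbf a_n^T\mathbf a_{n'}. \tag{3}$$

The off-diagonal part of $\mathbf A+\mathbf A^T$ is that of the Gram matrix of the $\mathbf a_n$. Hence every complex vector $\mathbf f$ satisfies

$$2\operatorname{Re}\mathbf f^*\mathbf A\mathbf f\ \ge\ \delta\|\mathbf f\|^2+\Big\|\sum_n f_n\mathbf a_n\Big\|^2. \tag{4}$$

### B. The DBLMS Algorithm

With effective step size $\mu$, the DBLMS update is $\mathbf w_{k+1}=\mathbf w_k+\mu\mathbf X_{k-D}^T\mathbf e_{k-D}$, where $\mathbf X_k$ contains $L$ input vectors. For a nonzero constant input, the coefficient error along $\mathbf x$ obeys $v_{k+1}=v_k-\mu L\|\mathbf x\|^2v_{k-D}$. This recursion is asymptotically stable exactly when $\mu L\|\mathbf x\|^2<2\sin(\pi/(4D+2))$ [21]. Every choice of $(D,L)$ therefore requires

$$\mu\|\mathbf x\|^2<2/S. \tag{5}$$

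Compared with (2), the admissible range for this input has shrunk by the full speed-up.

### C. Cost Model and Main Result

An exact real arithmetic operation, a comparison, a memory access, or a uniform random draw takes one unit of time. Any number of independent operations may run simultaneously. The *depth* of a computation is its parallel running time. Constants such as roots of unity are available. Fast Fourier transforms (FFTs), prefix sums, and sorting have nearly linear cost and polylogarithmic depth [22].

The direct recursion (1) takes at least one time unit per sample. We say that an algorithm has *speed-up* $S$ if it keeps pace with $S$ samples per time unit.

The notation $\tilde O$ hides a fixed power of $\log(T/(\delta\varepsilon))$, and $\lesssim$ hides an absolute constant. Matrix norms are spectral norms.

**Theorem 1.** *Let $1\le N,S\le T$, $0<\delta\le1$, and $0<\varepsilon<1/2$. Fix any real signals satisfying (2). With probability at least $1-\varepsilon$ over its own random choices, the CMLMS algorithm has all of the following properties.*

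1. *Its output satisfies $\|\hat{\mathbf e}-\mathbf e\|\le\varepsilon\|\mathbf d\|$.*
2. *It uses $\tilde O(T/\delta)$ operations in total.*
3. *If $S$ samples arrive per time unit, each $\hat e_n$ is ready within $\tilde O((N+S)^2/\delta)$ sample periods after sample $n$ arrives.*

## III. The CMLMS Algorithm

Let $p$ be the least power of two above $C_1\log(T/(\delta\varepsilon))$, where $C_1$ is a large absolute constant. All size parameters below are bounded by fixed powers of $pT/(\delta\varepsilon)$. We call a quantity *negligible* if it is at most $2^{-p}$ times such a power. The constant $C_1$ is chosen last. Thus we may assume that $p$ is large, that the logarithms of all size parameters are at most $p$, and that each negligible quantity encountered is at most $p^{-3}$.

**Table I. Principal symbols**

| Quantity | Symbol |
|---|---|
| Window length and transform size | $M_0$, $M=8M_0$ |
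| Window, layer, and stage indices | $k$, $s$, $j$ |
| Number of stages | $m$ |
| Mean number of stages between visits to layer $s$ | $R_s=R/2^s$ |
| Loop filter and its gain | $h_j$, $\gamma$ |
| Iterate and residual estimate at stage $j$ | $\mathbf y^j$, $\mathbf r^j$ |

### A. Compression of the Coupling Matrix

We begin with a cyclic version of $\mathbf C$. Let $M$ be a power of two, let $a$ be a complex signal on $\mathbb Z_M$, and let $\mathcal A,\mathcal B$ be arcs of $\mathbb Z_M$. Define

$$\mathbf C^\circ(n,n')=1_{\mathcal B}(n-n')\sum_{l\in\mathcal A}a_{n-l}\,\overline{a_{n'-l}}. \tag{6}$$

Here $\mathcal A$ selects the taps and $\mathcal B$ selects the lags.

**Lemma 1.** *Multiplication by $\mathbf C^\circ$ takes $O(M\log^3M)$ operations and polylogarithmic depth.*

The proof is in Appendix A.

Let $\boldsymbol\Phi$ be the unitary DFT matrix, and put $\hat a(u)=\sum_na_ne^{-2\pi\mathrm iun/M}$. Let $\alpha_\xi=M^{-1}\sum_{l\in\mathcal A}e^{-2\pi\mathrm i\xi l/M}$, and define $\beta_\xi$ likewise from $\mathcal B$. Expanding both indicators in Fourier series shows that $\hat{\mathbf C}=\boldsymbol\Phi\mathbf C^\circ\boldsymbol\Phi^*$ has entries

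$$\hat{\mathbf C}(u,v)=\alpha_{u-v}\sum_\eta\beta_\eta\,\hat a(u-\eta)\,\overline{\hat a(v-\eta)}. \tag{7}$$

Write $|\xi|$ for cyclic distance from zero and $\kappa(\xi)=1/(1+|\xi|)$. Then $|\alpha_\xi|,|\beta_\xi|\le\kappa(\xi)$. Define the smoothed periodogram by the cyclic convolution $P=\kappa*|\hat a|^2$. Parseval's identity gives $\|P\|_1\lesssim M\log M\,\|a\|^2$.

**Lemma 2.** *For each $\Lambda>0$ there are a set $\Omega(\Lambda)\subseteq\mathbb Z_M$ and a matrix $\hat{\mathbf C}_\Lambda$ supported on $\Omega(\Lambda)\times\Omega(\Lambda)$ such that*

$$|\Omega(\Lambda)|\le 32\|P\|_1/\Lambda,\qquad \|\hat{\mathbf C}-\hat{\mathbf C}_\Lambda\|\lesssim\Lambda\log^2M. \tag{8}$$

*The sets decrease with $\Lambda$ and are empty for $\Lambda\ge\|P\|_1$. After $M\operatorname{polylog}M$ operations of preparation, multiplication by $\hat{\mathbf C}_\Lambda$ takes $O(|\Omega(\Lambda)|\log^3M)$ operations. Both steps have polylogarithmic depth.*

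The proof is in Appendix B. The product of the error and the multiplication cost is bounded independently of $\Lambda$. Strong couplings can therefore be evaluated often, and weak couplings seldom, at the same total cost.

### B. Time-Frequency Form

Let $M_0$ be the least power of two not below $\max(N,2p)$. Put $M=8M_0$ and $H=M_0/(2p)$. Define windows

$$g_k(n)=g_*\cos^p\!\big(\pi(n-kH)/M_0\big)\quad\text{for }|n-kH|<M_0/2,$$

with $g_k(n)=0$ elsewhere. A trigonometric polynomial of degree $p$ has constant sum over $2p$ equally spaced shifts. We can therefore choose $g_*\le1$ so that $\sum_kg_k^2=1$.

Keep the windows that meet $\mathbb T$. For $\mathbf f\in\mathbb C^{\mathbb T}$, set $(\boldsymbol\Pi\mathbf f)_k=\boldsymbol\Phi(g_k\mathbf f)$, with time taken modulo $M$. Then $\boldsymbol\Pi^*\boldsymbol\Pi=\mathbf I$. Equation (3) becomes $\mathbf Z\boldsymbol\Pi\mathbf e=\mathbf b$, where $\mathbf b=\boldsymbol\Pi\mathbf d$ and

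$$\mathbf Z=\mathbf I+\boldsymbol\Pi\mathbf C\boldsymbol\Pi^*=\boldsymbol\Pi\mathbf A\boldsymbol\Pi^*+(\mathbf I-\boldsymbol\Pi\boldsymbol\Pi^*). \tag{9}$$

By (4), $\mathbf Z+\mathbf Z^*\succeq\delta\mathbf I$.

Split $\mathbf Z=\mathbf Z^{(0)}+\mathbf F$. The *near part* $\mathbf Z^{(0)}$ contains the blocks $(k,k')$ with $|k-k'|<2p$. The *far part* $\mathbf F$ contains those with $k'\le k-2p$. All remaining blocks vanish by causality.

Let $a^{(k)}$ consist of the $M$ samples of $a$ centered at $kH$, indexed modulo $M$. Form $\hat{\mathbf C}^{(k)}$ from this signal with $\mathcal A=[0,N)$ and $\mathcal B=[1,M/2)$. Put $\mathbf W_k=\boldsymbol\Phi\operatorname{diag}(g_k)\boldsymbol\Phi^*$ and $\mathbf Q(u,v)=\alpha_{u-v}$. The choice $M=8M_0$ prevents wrap-around, so the near and far blocks are exactly

$$\begin{aligned}(\mathbf Z^{(0)}-\mathbf I)_{kk'}&=\mathbf W_k\hat{\mathbf C}^{(k)}\mathbf W_{k'},\\ \mathbf F_{kk'}&=\mathbf W_k\operatorname{diag}(\hat a^{(k)})\,\mathbf Q\operatorname{diag}(\hat a^{(k')})^*\mathbf W_{k'}.\end{aligned} \tag{10}$$

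**Lemma 3.** *Deleting the entries of $\mathbf W_k$ with $|u-v|>13p$ gives a matrix $\tilde{\mathbf W}_k$ at negligible distance from $\mathbf W_k$. Moreover, $\mathbf F$ is at negligible distance from a matrix with blocks*

$$\tilde{\mathbf F}_{kk'}=1_{k'\le k-2p}\,\mathbf U_k\mathbf V_{k'}^*, \tag{11}$$

*where every row of $\mathbf U_k$ and $\mathbf V_k$ has $\tilde O(1)$ nonzero entries. These factors are computed from $a^{(k)}$ in $\tilde O(M)$ operations and $\tilde O(1)$ depth.*

The proof is in Appendix C.

By (2), $\|a^{(k)}\|^2\le2\lceil M/N\rceil\lesssim p$. Hence there is a signal-independent integer $s_*$ such that $2^{s_*}=\tilde O(M)$ and $\|P\|_1\le2^{s_*}$ in every window. For $s\ge1$, let $\mathbf Z^{(s)}$ have the near blocks $\tilde{\mathbf W}_k\hat{\mathbf C}^{(k)}_{2^s}\tilde{\mathbf W}_{k'}$ and no other blocks. Then $\mathbf Z^{(s_*+1)}=\mathbf 0$.

There are fewer than $4p$ near blocks in each block row and column. Lemmas 2 and 3 therefore bound $\|\mathbf Z^{(0)}-\mathbf Z^{(s)}\|$ by $O(p^32^s)$. Setting $\mathbf B_s=\mathbf Z^{(s)}-\mathbf Z^{(s+1)}$, we obtain

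$$\|\mathbf Z^{(0)}-\mathbf Z^{(s)}\|\le p^42^s,\qquad \mathbf Z^{(0)}=\sum_{s=0}^{s_*}\mathbf B_s,\qquad \|\mathbf B_s\|\le3p^42^s. \tag{12}$$

Let $E_{k,0}=\mathbb Z_M$. For $s\ge1$, let $E_{k,s}$ be the union of the $13p$-neighborhoods of the sets $\Omega(2^s)$ of all windows $k'$ with $|k-k'|<2p$. These sets decrease with $s$, have size $\tilde O(M/2^s)$, and contain all nonzero rows and columns of $\mathbf Z^{(s)}$ and $\mathbf B_s$. Multiplication by $\mathbf B_s$ costs $\tilde O(M/2^s)$ per window.

We call $E_{k,s}\setminus E_{k,s+1}$ *layer* $(k,s)$. The layers with $0\le s\le s_*$ partition the coordinates.

### C. Update Equation

Divide the windows into *groups* of $K$ consecutive windows. Here $K$ is the least multiple of $2p$ with $KH\ge Sp^{C_2}$, and the absolute constant $C_2$ is fixed in Section V-B. Let $R$ be the least power of two not below $K2^{s_*}$. Both $KH$ and $R$ are $\tilde O(N+S)$.

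Put $R_s=R/2^s$ and $\gamma=1/(p^8R)$. Choose the integer $\lambda$ so that $\gamma\delta/64<2^{-\lambda}\le\gamma\delta/32$. The loop filter is

$$h_j=\gamma\Big(1+\frac1{2\lambda}\sum_{\ell=0}^{\lambda-1}(1+2^{-\ell})^{-j-1}\Big),\qquad j\ge0. \tag{13}$$

At each stage $j$, every layer $(k,s)$ is independently declared *active* with probability $1/R_s$. The diagonal matrix $\boldsymbol\Xi^j$ equals $R_s$ on an active layer and zero on an inactive one. Let $\tau_s(j)=R_s\lfloor j/R_s\rfloor-1$ and $\mathbf y^{-1}=\mathbf 0$. For $0\le j<m$, define

$$\begin{aligned}\mathbf r^j&=\mathbf b-\sum_{s=0}^{s_*}\mathbf B_s\mathbf y^{\tau_s(j)}-\tilde{\mathbf F}\mathbf y^j,\\ \mathbf y^j&=\sum_{i=0}^jh_{j-i}\,\boldsymbol\Xi^i\mathbf r^i.\end{aligned} \tag{14}$$

The output is $\hat{\mathbf e}=\boldsymbol\Pi^*\mathbf y^{m-1}$.

Since $\tilde{\mathbf F}$ is strictly block lower triangular, each stage is explicit in increasing $k$. The product with $\mathbf B_s$ is refreshed once every $R_s$ stages and held in between. The algorithm evaluates $\mathbf r^j$ only on active layers, although the analysis uses all its coordinates.

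## IV. Convergence of the CMLMS Algorithm

Put $\rho=1+2^{-\lambda}$, so that $\rho^R\le e$. For a random sequence of vectors, define

$$\|\mathbf f\|_\rho^2=\mathbb E\sum_{j=0}^{m-1}\rho^{2j}\|\mathbf f^j\|^2.$$

Rewrite (14) as

$$\mathbf r^j=\mathbf b-\mathbf Z\mathbf y^j+\mathbf q^j,\qquad \mathbf y=h*(\mathbf r+\boldsymbol\nu), \tag{15}$$

where the sampling noise and the approximation error are

$$\boldsymbol\nu^j=(\boldsymbol\Xi^j-\mathbf I)\mathbf r^j,\qquad \mathbf q^j=\sum_s\mathbf B_s(\mathbf y^j-\mathbf y^{\tau_s(j)})+(\mathbf F-\tilde{\mathbf F})\mathbf y^j.$$

Let a subscript $ks$ denote restriction to a layer. Order the random choices lexicographically by $(j,k,s)$. Then $\mathbf r^j_{ks}$ depends only on earlier choices, so the $\boldsymbol\nu^j_{ks}$ are martingale differences. They remain orthogonal in expectation after any deterministic linear maps, and

$$\mathbb E\|\boldsymbol\nu^j_{ks}\|^2\le R_s\,\mathbb E\|\mathbf r^j_{ks}\|^2. \tag{16}$$

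### A. The Loop Filter

Let $\zeta(z)$ be the rational function $1/\sum_jh_jz^j$, and put $\psi(z)=\delta/2+\operatorname{Re}\zeta(z)$. Write $\oint$ for the average over $|z|=\rho$.

**Lemma 4.** *On $|z|\le\rho$, the function $\zeta/(1-z)$ is analytic and*

$$|\zeta|\le\frac{2|1-z|}{\gamma},\qquad \psi\ge\frac\delta4+\frac{|1-z|}{48\lambda\gamma}. \tag{17}$$

*Consequently, $|\zeta|\le96\lambda\psi$ and $\oint\psi^{-1}\lesssim\lambda^2\gamma$.*

*Proof.* Put $t=1-z$ and $b_\ell=2^{-\ell}$. By (13),

$$\zeta=\frac{t}{\gamma\chi},\qquad \chi=1+\frac1{2\lambda}\sum_\ell\frac t{t+b_\ell}.$$

We have $\operatorname{Re}t\ge-2^{-\lambda}\ge-b_\ell/2$. Thus $t+b_\ell\ne0$ and $|t|\le|t+b_\ell|$, so $1/2\le|\chi|\le3/2$. This proves analyticity and the first bound. Next,

$$\operatorname{Re}(t\bar\chi)=\operatorname{Re}t+\frac1{2\lambda}\sum_\ell\frac{|t|^2(\operatorname{Re}t+b_\ell)}{|t+b_\ell|^2},$$

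and every summand is nonnegative. If $|t|\ge2^{-\lambda}$, some $\ell$ satisfies $1/2\le|t|/b_\ell\le3$, and its summand is at least $3|t|/32$. In all cases,

$$\operatorname{Re}(t\bar\chi)\ge\frac{3|t|}{64\lambda}-2^{1-\lambda}.$$

Division by $\gamma|\chi|^2$ gives $\operatorname{Re}\zeta\ge|t|/(48\lambda\gamma)-\delta/4$, which is the second bound. The integral estimate follows from $|1-\rho e^{\mathrm i\theta}|\ge2|\theta|/\pi$ for $|\theta|\le\pi$, together with $\log(1/(\gamma\delta))\lesssim\lambda$. ∎

By (4) and (9), both $(\zeta\mathbf I+\mathbf A)^{-1}$ and $(\zeta\mathbf I+\mathbf Z)^{-1}$ are analytic on this disc and have norm at most $1/\psi$.

The decaying terms in (13) make $\operatorname{Re}\zeta$ grow linearly with frequency. A plain accumulator would give only quadratic growth and a much larger integral.

### B. Sampling Noise

**Lemma 5.** *If $\mathbf f$ is a unit vector supported on layer $(k,s)$ and $|z|\le\rho$, then*

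$$\|(\zeta\mathbf I+\mathbf Z)^{-1}\mathbf Z\mathbf f\|^2\lesssim\lambda p^42^s/\psi. \tag{18}$$

*Proof.* Put $\Lambda=p^42^s$. Since $\mathbf Z^{(s+1)}\mathbf f=\mathbf 0$, (12) gives $\|\mathbf Z^{(0)}\mathbf f\|\le2\Lambda$.

The vector $\boldsymbol\phi=\boldsymbol\Pi^*\mathbf f$ has norm at most one and is supported in window $k$. Split $\mathbf A\boldsymbol\phi=\boldsymbol\phi_1+\boldsymbol\phi_2$ into its parts inside and after that window. Every window overlapping window $k$ is near it, and $\sum g_{k'}^2=1$. Therefore

$$\|\boldsymbol\phi_1\|\le1+\|(\mathbf Z^{(0)}-\mathbf I)\mathbf f\|\lesssim\Lambda.$$

After the window, $\boldsymbol\phi_2(n)=\mathbf a_n^T\mathbf v$, where $\mathbf v=\sum_n\phi_n\mathbf a_n$. By (4),

$$\|\mathbf v\|^2\le2\operatorname{Re}\boldsymbol\phi^*\boldsymbol\phi_1\lesssim\Lambda.$$

Let $\mathbf u=(\zeta\mathbf I+\mathbf A)^{-1}\boldsymbol\phi_2$ and $\mathbf v'=\sum_nu_n\mathbf a_n$. By triangularity, $\mathbf u$ is also supported after the window. Applying (4) again,

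$$\psi\|\mathbf u\|^2+\tfrac12\|\mathbf v'\|^2\le\operatorname{Re}\mathbf u^*\boldsymbol\phi_2=\operatorname{Re}\mathbf v'^*\mathbf v\le\tfrac12\|\mathbf v'\|^2+\tfrac12\|\mathbf v\|^2.$$

Thus $\|\mathbf u\|^2\lesssim\Lambda/\psi$.

Let $X$ be the norm whose square appears in (18). By (9),

$$(\zeta\mathbf I+\mathbf Z)^{-1}\mathbf Z\mathbf f=\boldsymbol\Pi(\zeta\mathbf I+\mathbf A)^{-1}(\boldsymbol\phi_1+\boldsymbol\phi_2)+\frac{(\mathbf I-\boldsymbol\Pi\boldsymbol\Pi^*)\mathbf f}{1+\zeta}.$$

Hence $X\lesssim\Lambda/\psi+\sqrt{\Lambda/\psi}$. Also $X\le1+|\zeta|/\psi\lesssim\lambda$. If $\Lambda\le\psi$, square the first estimate. Otherwise, multiply the two estimates. ∎

### C. Error Due to Held Terms

**Lemma 6.** *The approximation error satisfies*

$$\|\mathbf q\|_\rho\lesssim p^{-3}\|\mathbf r\|_\rho. \tag{19}$$

*Proof.* Let $\dot h_j=h_j-h_{j-1}$, with $h_j=0$ for $j<0$. Summing geometric series in (13), and using $\rho-1\le2^{-\ell-1}$, gives $\sum_j|\dot h_j|\rho^j\le5\gamma/2$.

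Since $1\le j-\tau_s(j)\le R_s$, the coefficient of $\mathbf r^i+\boldsymbol\nu^i$ in $\mathbf y^j-\mathbf y^{\tau_s(j)}$ has modulus at most $c_{j-i}$, where $c=1_{[0,R_s)}*|\dot h|$. Young's convolution inequality and $\rho^R\le e$ give

$$\sum_jc_j\rho^j\lesssim\gamma R_s,\qquad \sum_jc_j^2\rho^{2j}\lesssim\gamma^2R_s.$$

By the first estimate, the contribution of $\mathbf r$ has norm $O(\gamma R_s)\|\mathbf r\|_\rho$.

The matrix $\mathbf B_s$ reads only layers $s'\ge s$, and these have $R_{s'}\le R_s$. On those layers, the second estimate, orthogonality, and (16) give the same bound for the contribution of $\boldsymbol\nu$.

By (12), each $s$ therefore contributes $O(p^4\gamma R)\|\mathbf r\|_\rho=O(p^{-4})\|\mathbf r\|_\rho$. There are $O(p)$ values of $s$.

Finally, $\|\mathbf y\|_\rho\le m\rho^mh_0R\|\mathbf r\|_\rho$. For the $m$ chosen in Section IV-D, this factor is bounded by a fixed power of $pT/(\delta\varepsilon)$. By Lemma 3, the term containing $\mathbf F-\tilde{\mathbf F}$ is a negligible multiple of $\|\mathbf r\|_\rho$. ∎

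### D. Output Error

Let $m$ be the least integer with $\rho^{m-1}\ge128/(\gamma\delta^2\varepsilon^{3/2})$. Then $R\le m=\tilde O(R/\delta)$.

Set $\mathbf q^j=\boldsymbol\nu^j=\mathbf 0$ for $j\ge m$, and continue $\mathbf r$ and $\mathbf y$ by (15). This is possible because $\mathbf I+h_0\mathbf Z$ is invertible. In terms of generating functions,

$$\mathbf r(z)=(\zeta\mathbf I+\mathbf Z)^{-1}\Big[\frac{\zeta}{1-z}\mathbf b+\zeta\,\mathbf q(z)-\mathbf Z\boldsymbol\nu(z)\Big]. \tag{20}$$

Apply Parseval's identity on $|z|=\rho$ to the three terms.

- By (17), the first has norm at most $8\|\mathbf d\|/(\gamma\delta)$.
- By Lemmas 4 and 6, the second has norm at most $96\lambda\|\mathbf q\|_\rho\lesssim p^{-2}\|\mathbf r\|_\rho$.
- By orthogonality, (16), and (18), the third has squared norm at most a constant times
$$\max_s\Big(R_s\lambda p^42^s\oint\psi^{-1}\Big)\|\mathbf r\|_\rho^2\lesssim\lambda^3p^4\gamma R\,\|\mathbf r\|_\rho^2\lesssim p^{-1}\|\mathbf r\|_\rho^2.$$

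The norm $\|\mathbf r\|_\rho$ is finite, because there are finitely many activation patterns. For large $p$, the last two terms can be absorbed on the left. This gives $\|\mathbf r\|_\rho\le16\|\mathbf d\|/(\gamma\delta)$.

The true residual is $\mathbf b-\mathbf Z\mathbf y^j=\mathbf r^j-\mathbf q^j$, and $\|\mathbf Z^{-1}\|\le2/\delta$. Therefore

$$\big(\mathbb E\|\hat{\mathbf e}-\mathbf e\|^2\big)^{1/2}\le\frac{64\,\rho^{1-m}}{\gamma\delta^2}\|\mathbf d\|\le\frac{\varepsilon^{3/2}}2\|\mathbf d\|. \tag{21}$$

By Markov's inequality, part 1 of Theorem 1 fails with probability at most $\varepsilon/4$.

## V. Results and Discussion

A layer $(k,s)$ is active $m/R_s\ge1$ times in expectation. A group has at most $K\sum_s2^s/R\le2$ active layers per stage in expectation. By Chernoff and union bounds, the following hold together with probability at least $1-\varepsilon/2$.

- Every layer $(k,s)$ is active $O(pm/R_s)=\tilde O(2^s/\delta)$ times.
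- Every group has $O(p)$ active layers at every stage.

We work on this event.

### A. Arithmetic Cost

The active stages of a layer are generated by drawing geometric gaps and taking prefix sums. A gap, truncated just beyond $m$, is obtained from one uniform draw by binary search. No work is spent on inactive layers.

Consider the far term of (14). By (11), its $k$th block is

$$\mathbf U_k\sum_{k'\le k-2p}\ \sum_{i\le j}h_{j-i}\,\mathbf V_{k'}^*(\boldsymbol\Xi^i\mathbf r^i)_{k'}. \tag{22}$$

Call each column index of the factors a *register*. By Lemma 3, an active coordinate reads $\tilde O(1)$ registers and contributes to $\tilde O(1)$ registers. By (13), $h_j$ is a combination of $\lambda+1$ exponentials $\vartheta^j$.

Number the windows from zero. For every register, exponential, dyadic interval $I$ of windows, and dyadic interval $J$ of stages, form the sum of the contributions from $I\times J$, weighted by $\vartheta^{\max J-i}$. Only nonempty sums are formed, each by an adder tree.

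Each contribution enters $\tilde O(1)$ sums. Each read in (22) combines $\tilde O(1)$ sums, because a prefix is a union of logarithmically many dyadic intervals. All terms of those sums already precede that read in (14), so no new dependency is created.

The lists of terms depend only on the input signal and the activation pattern. The lists for $I$ are built by sorting once its windows have been prepared, and are accessed by binary search. The same construction, using stage intervals alone, gives any required coordinate of $\mathbf y^j$ in $\tilde O(1)$ operations.

Thus one activation of layer $(k,s)$ costs $\tilde O(M/2^s)$. One refresh of the $k$th block of $\mathbf B_s\mathbf y$ has the same cost. Each occurs $\tilde O(2^s/\delta)$ times. Summing over $s$ gives $\tilde O(M/\delta)$ operations per window, including preparation and output.

There are $\tilde O(1+T/M)$ windows, and $M=\tilde O(N)$. This proves part 2 of Theorem 1.

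### B. Speed-Up and Latency

Let task $(t,j)$ be the work of stage $j$ on group $t$. It first performs any refreshes in parallel. It then processes its $O(p)$ active layers in order, treating the coordinates of each layer in parallel.

Every task therefore has depth bounded by a fixed power of $p$. The same holds for preparing a group and forming its output. Choose $C_2$ so that $p^{C_2}$ bounds these depths. One group arrives every $KH/S\ge p^{C_2}$ time units. Call this interval a *round*.

Since $K\ge2p$, task $(t,j)$ depends only on:

- tasks $(t',j)$ with $t'<t$;
- tasks $(t',j')$ with $j'<j$ and $t'\le t+1$;
- samples at most a constant number of groups ahead of $t$.

It can consequently run in round $t+2j+O(1)$. The output for group $t$ is ready by round $t+2m+O(1)$. The latency in sample periods is

$$O(mKH)=\tilde O\big((N+S)^2/\delta\big).$$

This completes the proof of Theorem 1. ∎

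For stored data, take $S=\max(N,\lceil\sqrt T\rceil)$. The whole error sequence is then obtained with $\tilde O(T/\delta)$ operations in depth $\tilde O((N+\sqrt T)/\delta)$.

### C. Adaptation Accuracy and Speed

The filter output is recovered as $d_n-\hat e_n$. The coefficients $\hat{\mathbf w}_n=\mu\sum_{0\le n'<n}\hat e_{n'}\mathbf x_{n'}$ can be produced at every $N$th sample by FFTs and prefix sums, within the same cost. By (2) and the Cauchy–Schwarz inequality,

$$\|\hat{\mathbf w}_n-\mathbf w_n\|\le\sqrt{2\mu T}\,\|\hat{\mathbf e}-\mathbf e\|.$$

Taking $\varepsilon$ to be any fixed inverse power of $T$ keeps the cost polylogarithmic for fixed $\delta$. The transient and the steady-state errors observed over the run then agree with those of LMS to that accuracy.

Condition (2) does not involve $S$, in contrast with (5). For the white Gaussian input of [1], take $\mu\le(2-2\delta)/(N\sigma^2)$. The bound $\Pr(\chi_N^2>N(1+t))\le e^{-Nt^2/8}$ for $0<t\le1$ shows that (2) holds with probability at least $1-Te^{-N\delta^2/32}$. For long filters, step sizes near $2/(N\sigma^2)$ are therefore covered at every speed-up $S\le T$. The DBLMS estimate is $2/((N+2S)\sigma^2)$.

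### D. Limitations

The logarithmic exponents have not been optimized, and no advantage at practical filter sizes is claimed. No simulations are reported. The model does not charge for word length, storage, or wiring, and the operation count is a total over the run and not a peak rate. The latency also requires that future signals do not depend on the computed output, which excludes decision-directed operation.

## VI. Conclusion

For a transversal filter with $\mu\|\mathbf x_n\|^2$ bounded away from two, high sample rate does not require slower convergence or arithmetic proportional to the filter length. In exact arithmetic and with high probability, the LMS errors over a finite run can be reproduced to prescribed accuracy with polylogarithmically many operations per sample. The price is a latency that is nearly quadratic in $N+S$. We leave open whether the randomization can be removed, and whether the logarithmic factors can be reduced enough for hardware use.

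## Appendix A: Fast Multiplication by (6)

Substituting $u=n-l$ gives

$$(\mathbf C^\circ\mathbf f)_n=\sum_{n',u}1_{\mathcal B}(n-n')\,1_{\mathcal A}(n-u)\,f_{n'}\,a_u\,\overline{a_{n'+u-n}}.$$

Partition $\{(n,n'):n-n'\in\mathcal B\}$ into maximal dyadic squares $I\times I'$. If $|I|<M$, the parent square contains pairs both inside and outside this set. All differences $n-n'$ in $I\times I'$ therefore lie within $4|I|$ of an endpoint of $\mathcal B$. This is trivially true when $|I|=M$. In particular, each $I$ occurs in $O(1)$ squares.

Partition $\{(n,u):n-u\in\mathcal A\}$ into squares $J\times J'$ in the same way. Two squares contribute jointly only if $I$ and $J$ are nested.

If $I\subseteq J$, their contribution at $n\in I$ is

$$\sum_{n'\in I'}f_{n'}\,c_{J'}(n-n'),\qquad c_{J'}(t)=\sum_{u\in J'}a_u\overline{a_{u-t}}.$$

For each $J'$, compute $c_{J'}$ once, at all lags within $4|J|$ of the endpoints of $\mathcal B$. This takes $O(1)$ convolutions of length $O(|J|)$. Each contribution is then one convolution of length $O(|I|)$.

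If $J\subsetneq I$, the contribution at $n\in J$ is

$$\sum_{u\in J'}a_u\,c'_{I'}(n-u),\qquad c'_{I'}(t)=\sum_{n'\in I'}f_{n'}\overline{a_{n'-t}},$$

and the same procedure applies at the endpoints of $\mathcal A$.

Each of the $O(\log^2M)$ pairs of side lengths costs $O(M\log M)$ operations by FFT. There are two parallel layers of convolutions, followed by a summation. This proves Lemma 1. ∎

## Appendix B: Derivation of (8)

Let $\Omega$ be the union of all arcs whose length is a power of two and on which the average of $P$ exceeds $\Lambda$. It is found by sliding sums. A minimal subcover covers each point at most twice, so $|\Omega|\le2\|P\|_1/\Lambda$. Enlarging an arc to the next power-of-two length gives the following property.

$$\text{If an arc meets }\Omega^c,\text{ then the average of }P\text{ on it is at most }2\Lambda. \tag{B.1}$$

If $\Omega$ has a connected component longer than $M/16$, take $\Omega(\Lambda)=\mathbb Z_M$ and $\hat{\mathbf C}_\Lambda=\hat{\mathbf C}$. The size bound holds, and Lemma 1 gives the cost. Otherwise, take $\Omega(\Lambda)=\Omega$ and make the three approximations below. In either case, the sets decrease with $\Lambda$.

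**1) Remove the coupling between components.** By (7) and the Cauchy–Schwarz inequality,

$$|\hat{\mathbf C}(u,v)|\le\kappa(u-v)\sqrt{P(u)P(v)}.$$

Delete each entry for which $u,v$ do not lie in a common component of $\Omega$. Any arc containing such a pair meets $\Omega^c$. For fixed $u$, group the deleted $v$ by dyadic ranges of $1+|u-v|$. By (B.1),

$$\sum_{v\text{ deleted}}\kappa(u-v)P(v)\lesssim\Lambda\log M.$$

The deleted pattern is symmetric, and

$$2|f_u||f'_v|\sqrt{P(u)P(v)}\le|f_u|^2P(v)+|f'_v|^2P(u).$$

Summing for unit vectors $\mathbf f,\mathbf f'$ shows that the deleted matrix has norm $O(\Lambda\log M)$. What remains is block diagonal, so each component can be treated separately.

**2) Localize the input spectrum.** Let $I$ be a component of length $b$. Let $I^+$ extend it by $b$ points on each side. By (B.1),

$$\sum_{I^+}|\hat a|^2\le\sum_{I^+}P\le6b\Lambda. \tag{B.2}$$

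In the block $I\times I$, replace $\hat a$ by $\hat a1_{I^+}$. This only deletes terms of (7) with $|\eta|>b$. Every arc of radius at least $b$ around a point $u\in I$ meets $\Omega^c$. Hence

$$\sum_{|\eta|>b}\kappa(\eta)|\hat a(u-\eta)|^2\lesssim\Lambda\log M.$$

By the Cauchy–Schwarz inequality, entry $(u,v)$ changes by $O(\kappa(u-v)\Lambda\log M)$. The change has norm $O(\Lambda\log^2M)$.

**3) Pass to a shorter filter.** Choose a power of two $M'$ with $8b\le M'<16b$. It divides $M$. Copy $\hat a1_{I^+}$ to $\mathbb Z_{M'}$ by reducing its indices modulo $M'$. Rescale the endpoints of $\mathcal A$ and $\mathcal B$ by $M'/M$ and round them. These data define a matrix of the form (7) on $\mathbb Z_{M'}$, with coefficients $\alpha',\beta'$.

For $u,v\in I$, only $|u-v|<b$ and $|\eta|<2b$ occur, so there is no aliasing.

The function $(1-e^{-\mathrm i\theta})^{-1}-(\mathrm i\theta)^{-1}$ is bounded for $|\theta|\le\pi$. Summing the geometric series shows that, for $|\xi|\le M'/2$, both $\alpha_\xi$ and $\alpha'_\xi$ are within $O(1/M')$ of the integral of $e^{-2\pi\mathrm i\xi t}$ over the real arc $\mathcal A/M$. The same holds for $\beta$ and $\beta'$. Therefore

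$$|\alpha_{u-v}\beta_\eta-\alpha'_{u-v}\beta'_\eta|\lesssim\frac{\kappa(\eta)+\kappa(u-v)}b.$$

By (B.2), the two blocks on $I\times I$ differ entrywise by at most a constant times

$$\frac{\sqrt{P(u)P(v)}}b+\Lambda\kappa(u-v).$$

This bounding matrix has norm $O(\Lambda\log M)$.

Define $\hat{\mathbf C}_\Lambda$ as the direct sum of the blocks of these shorter filters. The three errors give (8). Lemma 1 and two FFTs apply each block in $O(b\log^3M)$ operations. This proves Lemma 2. ∎

## Appendix C: Derivation of (11)

Regard $g_k$ as a function of a real variable. It has $p-1$ continuous derivatives. Its $p$th derivative is bounded by $(\pi p/M_0)^p$, because inside the window $g_k/g_*$ is an average of exponentials of frequency at most $\pi p/M_0$. Its $p$th finite differences obey the same bound. Since $|1-e^{-2\pi\mathrm i\xi/M}|\ge4|\xi|/M$,

$$|\mathbf W_k(u,v)|\le\Big(\frac{2\pi p}{|u-v|}\Big)^p\le2^{-p}\qquad\text{for }|u-v|>13p.$$

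Thus $\|\mathbf W_k-\tilde{\mathbf W}_k\|\le M2^{-p}$, and $\tilde{\mathbf W}_k$ is Hermitian.

Next, put $z_u=e^{2\pi\mathrm iu/M}$. For $u\ne v$,

$$\mathbf Q(u,v)=\frac{z_u\big(1-z_u^{-N}z_v^N\big)}{M(z_u-z_v)}.$$

Subdivide $\mathbb Z_M\times\mathbb Z_M$ dyadically, stopping when a square is a single entry or its two sides are neither equal nor adjacent. Each row and each column meets $O(\log M)$ of the resulting squares. Keep the single entries exactly.

On any other square $I\times I'$, let $z_c$ be the point of the unit circle at the center of $I'$. Then $|z_v-z_c|/|z_u-z_c|\le\pi/6$ and $|z_u-z_c|\ge4/M$. Keeping $2p$ terms of

$$\frac1{z_u-z_v}=\sum_{t\ge0}\frac{(z_v-z_c)^t}{(z_u-z_c)^{t+1}}$$

gives a factorization of this block of $\mathbf Q$ with rank $O(p)$ and entrywise error $O(2^{-p})$.

Collecting all squares gives $\|\mathbf Q-\mathbf U\mathbf V^*\|\lesssim M2^{-p}$, where each row of $\mathbf U$ and $\mathbf V$ has $O(p\log M)$ nonzero entries. Set

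$$\mathbf U_k=\tilde{\mathbf W}_k\operatorname{diag}(\hat a^{(k)})\mathbf U,\qquad \mathbf V_k=\tilde{\mathbf W}_k\operatorname{diag}(\hat a^{(k)})\mathbf V.$$

These matrices have $O(p^2\log M)$ nonzero entries per row and are computed row by row. By (10), each block of $\mathbf F-\tilde{\mathbf F}$ is negligible. There are polynomially many blocks, so the whole difference is negligible. This proves Lemma 3. ∎
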